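# Longer-Queue-First Sequencing at Signal-Free Intersections: A Sharp Capacity Criterion Based on Saturated Queue Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a signal-free intersection, a change of direction costs extra headway, so capacity depends on the crossing order. For two traffic classes, Cheng, Tang, Yang and Jin found the capacities of the first-in-first-out and min-switchover policies, but only a sufficient stability condition for longer-queue-first (LQF). We determine the LQF threshold. We formulate LQF as a non-preemptive rule that compares the summed weights of queued vehicles, such as their number or their same-class service times. The weights are assumed to have density components or to lie on a common lattice. The queue differences of a saturated intersection then define a load $\rho$, and we prove stability for $\rho<1$ and instability for $\rho>1$. With two classes this applies to every demand that some policy can stabilize; with more classes it requires an explicit balance condition. For constant weights with rational ratios, we also settle $\rho=1$ and find the mean delay up to a bounded error. At a symmetric intersection, count-based LQF that keeps its direction at ties has strictly higher capacity than first-in-first-out.

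## 1 Introduction

Connected and autonomous vehicles can be scheduled through an intersection one at a time, without signals. A vehicle can follow a leader from its own origin-destination (OD) class more closely than a leader from another class. The sequencing policy therefore affects the total time needed to discharge the traffic. Two quantities measure this effect:

1. The set of demands under which queues stay bounded. (Capacity)
2. The time that vehicles lose under such demands. (Delay)

Cheng, Tang, Yang and Jin [1] studied both in a two-class piecewise-deterministic Markov process (PDMP). Their Theorem 1 gives necessary and sufficient stability conditions for first-in-first-out (FIFO) and min-switchover (MS). For longer-queue-first (LQF), it gives a sufficient condition based on worst-case jump sizes, and a delay bound under that condition.

Related work is as follows. Queueing and polling models of intersections appear in [2–4]. Cohen [5] solved the two-queue model with priority for the longer queue and no switchover times. Foss and Last studied servers that walk to the fullest station, obtaining an exact criterion for exhaustive service [6] and sufficient conditions for stability and for instability under more general service [7]. Perel, Perel and Yechiali [8] analyzed longest-queue service when arrivals join the shortest queue, which keeps the queue differences bounded. The policies in [9, 10] recover full capacity by switching less often as the queues grow. To our knowledge, these results leave the following question open:

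*Where is the stability threshold of LQF when headways depend on the crossing sequence?*

The switchover frequency of LQF is set by the fluctuations of the queue differences. We describe these by a Markov chain for an intersection that never runs out of vehicles. Averaging a drift over such a chain is the induced-chain idea of Malyshev and Menshikov [11]; see also [12]. For two classes, our chain is a variant of the oscillating random walk [13]. Our delay formula uses the drift method [14] with a Poisson-equation correction, as in [15].

The averaging results do not apply directly when queues are measured in time, as in [1]. A vehicle's crossing time then enters the dynamics twice: on arrival, when it affects the comparison of queues, and much later, when the vehicle crosses. The queue differences of the actual intersection are thus not Markov. Our main technical step is a comparison with the saturated intersection that tolerates this dependence.

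The contributions, under the assumptions of Section 2.2, are:

1. A stability threshold for LQF, and a delay bound wherever the load is below it. With two classes, no stabilizable demand is excluded.
2. For constant weights with rational ratios, an "if and only if" criterion and a mean delay formula with bounded error.
3. A closed-form two-class guarantee for all non-idling policies, whose region contains the LQF region of [1] (after correcting a misprint there).
4. A proof that count-based LQF, keeping its direction at ties, has higher capacity than FIFO at symmetric intersections. In that case the ranking suggested in [1] is reversed.

Section 2 defines the model. Section 3 states and proves the main result. Section 4 evaluates the threshold in an example, and Section 5 concludes.

## 2 Modeling and Formulation

### 2.1 Piecewise-deterministic Markov model

We use the model of [1], with classes $\mathcal K=\{1,\dots,K\}$, $K\ge2$. Class-$k$ vehicles arrive in independent Poisson processes of rates $\lambda_k>0$. Let $\Lambda=\sum_k\lambda_k$. Each vehicle has an independent crossing time distributed as $R\in[R_{\min},R_{\max}]\subset(0,\infty)$, with mean $\bar R$. The crossing time is known on arrival.

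Vehicles are served one at a time, without preemption, and in arrival order within each class. A class-$j$ vehicle that follows a class-$i$ vehicle has *service time* $\theta_{ij}+R$, where $\theta_{ij}\ge0$. This also applies after an idle period. Let $\theta_{\max}=\max_{ij}\theta_{ij}$, and let $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$ contain all service times.

Let $N(t)$ be the number of vehicles present. As in [1], $\|X(t)\|_1$ is the time needed to discharge them if no more arrive. Thus
$$\tau_{\min}(N(t)-1)\le\|X(t)\|_1\le\tau_{\max}N(t).\tag{1}$$

### 2.2 Sequencing policies

Give a class-$k$ vehicle a *weight* $w_k(R)\in[w_{\min},w_{\max}]\subset(0,\infty)$. Let $Y_k(t)$ be the total weight of the class-$k$ vehicles present, including one in service. Put
$$\bar w_k=\mathrm E\,w_k(R),\qquad a_k=\lambda_k\bar w_k .$$
*Temporal* queues with comparing parameter $\beta>0$ correspond to $w_1=\theta_{11}+R$ and $w_2=\beta(\theta_{22}+R)$. *Counts* correspond to $w_k=1$.

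A *decision epoch* is a departure that leaves a nonempty system, or an arrival to an empty one. An *LQF rule with tolerance* $h\ge0$ is a measurable map $\kappa:\mathcal K\times\mathbb R^K\to\mathcal K$ such that
$$\kappa(z,y+\ell\mathbf 1)=\kappa(z,y)\quad(\ell\in\mathbb R),\qquad y_{\kappa(z,y)}\ge\max_k y_k-h .$$
At a decision epoch, class $\kappa(z,Y)$ is served, where $z$ is the class served last. That class can be empty only if $\max_kY_k\le h$; the lowest-numbered longest queue is then served instead. Ordinary LQF has $h=0$. A positive $h$ allows hysteresis or a bounded offset for the next switchover.

In [1], the compared queue sizes also include switchover headways, which depend on the order being chosen, and the dynamics are summarized by aggregate jump equations. A sharp result needs a fully specified rule. Ours follows the implementation in [1, Section 4.1], which repeatedly takes a vehicle from the longer queue, and uses weights that do not depend on the order. Our threshold concerns this rule, not those jump equations taken as a separate model. The closed-form guarantee in Theorem 1(iii) holds however the queues are compared.

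**Assumption 1 (weights).** Either (a) the law of every $w_k(R)$ has a nonzero absolutely continuous component, or (b) all weights lie in a common lattice $d\mathbb Z$.

Case (a) covers temporal queues with any $\beta$ when $R$ has a density component. Case (b) covers counts, and any weights recorded with finite precision.

**Assumption 2 (balance).** The classes can be labeled so that $a_K=\min_ka_k$ and
$$\sum_{k<K}\frac{\tau_k^*}{\bar w_k}(a_k-a_K)<1,\qquad \tau_k^*:=\bar R+\max_{i<K}\theta_{ik}.\tag{2}$$

Theorem 1(iii) shows that (2) excludes no stabilizable demand in the setting of [1]. For any $K$, it holds when the $a_k$ are equal or sufficiently close.

### 2.3 Performance metrics

Following [1], a policy is *stabilizing* if there is $\overline W<\infty$ such that, for every initial condition,
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathrm E\|X(s)\|_1\,ds\le\overline W.\tag{3}$$
We also use the almost sure time average $\overline N$ of $N(t)$, when it exists. By Little's law, $\overline N/\Lambda$ is the mean time a vehicle spends in the system.

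## 3 Analytical performance guarantees

We first define the *saturated intersection*. Its state is $(z,y)\in\mathcal K\times\mathbb R^K$. In one step, it selects $k=\kappa(z,y)$, draws a fresh $R$, and after time $\theta_{zk}+R$ moves to
$$\bigl(k,\ y-w_k(R)e_k+\text{the vector of weights arriving during that time}\bigr).$$
Here $e_k$ is the $k$th unit vector, and coordinates may become negative.

Identifying vectors that differ by a multiple of $\mathbf 1$ gives the *difference chain* $x_n$, with kernel $P$. Under Assumption 1(b), we restrict $y_k$ to the group generated by the support of $w_k(R)$. For $K=2$, the state is simply $(z,y_1-y_2)$.

Lemma 2 below shows that, under Assumptions 1 and 2, this chain has a unique stationary law $\pi$. Let $\pi_{ij}$ be the stationary probability that class $j$ follows class $i$. Define
$$\tau(x)=\theta_{z,\kappa(x)}+\bar R,\qquad \bar\tau=\pi(\tau),\qquad \rho=\Lambda\bar\tau=\Lambda\Big(\bar R+\sum_{i,j}\pi_{ij}\theta_{ij}\Big).\tag{4}$$
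Let $f$ be the solution of $f-Pf=\Lambda(\tau-\bar\tau)$ given by that lemma. For constant weights, let $I$ be the number of arrivals during a step, and set
$$\nu(x)=\mathrm{Var}_x\bigl(I+f(x_1)\bigr),\qquad\sigma^2=\pi(\nu).$$

Positive constants $c,C$ may change from line to line. They depend on the demand only through positive upper and lower bounds on the $\lambda_k$ and a lower bound on the slack in (2). In particular, they do not depend on $1-\rho$ or on the initial condition.

**Theorem 1.** *Consider an LQF rule as in Section 2.2.*

*(i) Let Assumptions 1 and 2 hold. If $\rho<1$, LQF is stabilizing, and for every initial condition*
$$\limsup_{t\to\infty}\mathrm E\|X(t)\|_1\le\frac{C}{(1-\rho)^2}\log\frac2{1-\rho}.\tag{5}$$
*If $\rho>1$, LQF is not stabilizing: from the empty state, $\liminf_tN(t)/t>0$ with positive probability.*

*(ii) Let Assumption 2 hold, and let the $w_k$ be constants with rational ratios. Then LQF is stabilizing if and only if $\rho<1$. In that case $\overline N$ exists, $c\le\sigma^2\le C$, and*
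$$\Big|\overline N-\frac{\sigma^2}{2(1-\rho)}\Big|\le C.\tag{6}$$

*(iii) Let $K=2$ and $\zeta:=\theta_{12}+\theta_{21}-\theta_{11}-\theta_{22}\ge0$, as holds in [1]. If Assumption 2 fails, no policy is stabilizing. Furthermore, label the classes so that $\lambda_2\le\lambda_1$. If*
$$\rho^*:=\lambda_1(\theta_{11}+\bar R)+\lambda_2(\theta_{22}+\zeta+\bar R)<1,\tag{7}$$
*then every non-idling policy satisfies (3) with*
$$\overline W=\frac{\lambda_1\mathrm E(\theta_{11}+R)^2+\lambda_2\mathrm E(\theta_{22}+\zeta+R)^2}{2(1-\rho^*)}+|\theta_{21}-\theta_{11}|.$$
*The LQF conditions of [1, Theorem 1(iii)], with the correction in Section 3.2.5, imply (7).*

*(iv) Let $\lambda_k=\Lambda/K$, $w_k=1$, $\theta_{ii}=\theta$, and $\theta_{ij}=\theta+\Delta$ for $i\ne j$, where $\Delta>0$. Fix an integer $h\ge0$. Suppose the rule keeps the current class unless another leads it by more than $h$, and then moves to a longest queue. Then, for some $\epsilon>0$, LQF is stabilizing whenever*
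$$\Lambda\le\Lambda_h+\epsilon,\qquad\Lambda_h:=\Big(\theta+\bar R+\Delta\,\frac{1-1/K}{h+1}\Big)^{-1}.$$
*FIFO is not stabilizing for any $\Lambda>\Lambda_0$.*

The FIFO and MS criteria of [1] also have the form (4). With $p_k=\lambda_k/\Lambda$, they use $\pi_{ij}=p_ip_j$ and $\pi_{ij}=p_i\mathbb I\{i=j\}$, respectively. Theorem 1 supplies the corresponding frequencies for LQF. By (1) and (6), the delay metric of [1] has exact order $(1-\rho)^{-1}$ near capacity in case (ii).

### 3.1 Numerical example

Take the headways of [1], namely $\theta_{11}=\theta_{22}=0.5$ sec and $\theta_{12}=\theta_{21}=1$ sec. Let $R\equiv0.5$ sec, $\beta=1$ and $\lambda_1=\lambda_2$. Temporal queues then equal counts. Ties keep the current class, as in the implementation in [1].

| Policy and result used | Conclusion for $\Lambda$ [veh/sec] |
|---|---|
| LQF, [1] | stable below $4/9$ |
| Any non-idling policy, Theorem 1(iii) | stable below $2/3$ |
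| FIFO, [1] | capacity $0.8$ |
| LQF, Theorem 1(ii) and Section 4 | stable at $0.84$, unstable at $0.85$ |
| LQF with $h=1$, Theorem 1(iv) | stable up to $8/9$ |
| MS, [1] | capacity $1$ |

Here LQF carries almost twice the previously guaranteed demand, and more than FIFO. Random arrivals make a queue overshoot the point at which it becomes the longer one. Removing the overshoot lengthens the next platoon.

### 3.2 Proof of Theorem 1

Define the *spread*, the *level* and the *drift* by
$$\mathrm{sp}(y)=\max_ky_k-\min_ky_k,\qquad L(y)=\sum_k\frac{y_k}{\bar w_k},\qquad\gamma=\Lambda-\frac1{\bar\tau}=\frac{\rho-1}{\bar\tau}.$$
Write $L(t)=L(Y(t))$, so that $cN(t)\le L(t)\le CN(t)$. Assumptions 1 and 2 are in force through Section 3.2.4.

We use a standard consequence of the Bernstein and Doob inequalities. If a martingale $S_n$ starts at zero and its increments have a uniformly bounded conditional exponential moment, then
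$$\mathrm E\max_{n\le m}|S_n|\le C\sqrt m,\qquad\Pr\Big(\max_{n\le m}|S_n|>u\Big)\le Ce^{-cu^2/m}\quad(0<u\le m).\tag{8}$$

#### 3.2.1 The saturated intersection

Consider consecutive services without idling, in the actual or the saturated intersection. Service $j$ starts at time $t_j$ with queue vector $y(j)$, and has class $k_j$ and crossing time $R_j$. Let $n_k(j)=\#\{i<j:k_i=k\}$ and
$$\mathcal E_n=\max_{j\le n}\Big(\max_k\big|y_k(j)-y_k(0)-a_k(t_j-t_0)+\bar w_kn_k(j)\big|+\Big|\sum_{i<j}(R_i-\bar R)\Big|\Big).$$
In the saturated intersection, the expressions inside the absolute values are martingales to which (8) applies.

**Lemma 1.** *There is a constant $\eta\in(0,a_K)$ such that, on every sample path,*
$$\max_ky_k(n)\le\max_ky_k(0)+(a_K-\eta)(t_n-t_0)+C(1+\mathcal E_n),\tag{9}$$
$$\mathrm{sp}(y(n))\le\bigl(\mathrm{sp}(y(0))-\eta(t_n-t_0)\bigr)^++C(1+\mathcal E_n).\tag{10}$$

*Proof.* Put $\tau_K^*=\bar R+2\theta_{\max}$. Charge each class-$K$ vehicle with the headways before and after it, and every other headway to the following vehicle. For $i\le n$, this gives
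$$t_n-t_i\le\sum_{j=i}^{n-1}\tau^*_{k_j}+\theta_{\max}+2\mathcal E_n.\tag{11}$$
By (2), we can choose $\eta\in(0,a_K)$ so that $g=a_K-\eta$ satisfies $\sum_{k\le K}\tau_k^*(a_k-g)/\bar w_k\le1$. Define
$$\hat y_k(j)=y_k(0)-\max_ly_l(0)+(a_k-g)(t_j-t_0)-\bar w_kn_k(j),\qquad H(j)=\sum_k\frac{\tau_k^*}{\bar w_k}\hat y_k(j)^+.$$
Then $\hat y_k(j)$ is within $\mathcal E_n$ of $y_k(j)-\max_ly_l(0)-g(t_j-t_0)$. Also, $H(j+1)-H(j)\le t_{j+1}-t_j$ always.

Let $B=h+2\mathcal E_n+w_{\max}$. If $\max_k\hat y_k(j)>B$, the served class has $\hat y_{k_j}(j)>w_{\max}$, and hence
$$H(j+1)-H(j)\le t_{j+1}-t_j-\tau^*_{k_j}.$$
Let $i\le n$ be the last index with $\max_k\hat y_k(i)\le B$. It exists because $\hat y(0)\le0$. If $i=n$, (9) follows at once. Otherwise, summing from $i+1$ and using (11) gives
$$H(n)\le CB+\tau_{\max}+\theta_{\max}+2\mathcal E_n,$$
which again proves (9).

For (10), fix a class $k$. If it is not served before index $n$, then $y_k(n)\ge y_k(0)+a_K(t_n-t_0)-\mathcal E_n$, and we subtract this from (9). If it is last served at index $i<n$, then
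$$y_k(n)\ge\max_ly_l(i)-h-w_{\max}+a_K(t_n-t_i)-2\mathcal E_n .$$
We subtract this from (9) applied from index $i$, for which the error term is at most $2\mathcal E_n$. ∎

We say that $\psi$ has *polynomial growth* if $|\psi(x)|$ is bounded by a polynomial in $\mathrm{sp}(x)$.

**Lemma 2.** *The difference chain has a regeneration time $T\ge1$, at which it restarts from a fixed law $\varphi$ of bounded spread independently of its past, and*
$$\mathrm E_xe^{cT}\le Ce^{C\,\mathrm{sp}(x)}.\tag{12}$$
*It has a unique stationary law $\pi$. If $\psi$ has polynomial growth, then $\psi$ is $\pi$-integrable, and*
$$\hat\psi(x)=\mathrm E_x\sum_{i<T}\bigl(\psi(x_i)-\pi(\psi)\bigr)$$
*has polynomial growth and satisfies $\hat\psi-P\hat\psi=\psi-\pi(\psi)$. Moreover, $f=\Lambda\hat\tau$ satisfies $|f|\le C(1+\mathrm{sp})$.*

*Proof.* **Drift.** By (8) and (10), we can fix $n_0$ so that
$$\mathrm E_x\,\mathrm{sp}(x_{n_0})\le\mathrm{sp}(x)-1\quad\text{whenever }\mathrm{sp}(x)>r_0:=\eta\tau_{\min}n_0 .$$
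The change in spread is at most $w_{\max}$ times the number of services and arrivals, so it has uniformly bounded exponential moments. For small $\alpha>0$, a second-order expansion therefore gives $\mathrm E_xe^{\alpha\,\mathrm{sp}(x_{n_0})}\le e^{-\alpha/2}e^{\alpha\,\mathrm{sp}(x)}$ on the same set. By optional stopping, the hitting time $T'$ of $\{\mathrm{sp}\le r_0\}$ satisfies
$$\mathrm E_xe^{cT'}\le e^{\alpha\,\mathrm{sp}(x)}.\tag{13}$$

**Minorization.** Consider the class-$k$ weight that arrives during a service. In case (b), it equals any given sufficiently large element of its group with probability bounded below, uniformly over durations in $[\tau_{\min},\tau_{\max}]$.

In case (a), the law of the sum of two weights dominates a multiple of Lebesgue measure on some interval. Taking convolution powers, the law of the arriving weight dominates a multiple of Lebesgue measure on any given compact subset of some half-line. This too is uniform in the duration.

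Choose a lattice point in case (b), or a box in case (a), on which class 1 leads all other classes by more than $h$. Let $\varphi_0$ be the uniform law on it, modulo $\mathbf 1$. Given the duration, the classes receive independent arrivals. Aiming at a translate of the chosen set by a large multiple of $\mathbf 1$, we obtain for every $r$ an $\epsilon>0$ with
$$P(x,\cdot)\ge\epsilon\,\delta_{\kappa(x)}\otimes\varphi_0\qquad(\mathrm{sp}(x)\le r).$$
Take $r\ge r_0$ large enough to cover the support of $\varphi_0$. Put $\varphi=\delta_1\otimes\varphi_0$ and $\mathcal S=\{\mathrm{sp}\le r,\ \kappa=1\}$. We use the Athreya–Ney–Nummelin splitting [16, Section VII.3]: from $\mathcal S$, the next state is drawn from $\varphi$ with probability $\epsilon$. Let $T$ be the first index so drawn.

**Regeneration.** From $\{\mathrm{sp}\le r_0\}$, regeneration occurs within two steps with probability at least $\epsilon^2$. Let a trial consist of these two steps followed, on failure, by a return to that set. By (13), its duration $T''$ has a uniformly bounded exponential moment. For small $c$ it follows that $\mathrm E[e^{cT''};\text{failure}]\le1-\epsilon^2/2$. Summing over trials proves (12).

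By [16, Section VII.3], the unique stationary law is given by $\pi(\psi)=\mathrm E_\varphi\sum_{i<T}\psi(x_i)/\mathrm E_\varphi T$. By (12), $(T-C\,\mathrm{sp}(x))^+$ has a uniform exponential tail. Before $T$, the spread exceeds $\mathrm{sp}(x)$ by at most $w_{\max}$ times the number of services and arrivals. These facts give the integrability and growth claims. Finally, conditioning on the first step gives
$$\hat\psi=\psi-\pi(\psi)+P\hat\psi-\epsilon\,\mathbb I_{\mathcal S}\,\varphi(\hat\psi),$$
and $\varphi(\hat\psi)=0$ by the formula for $\pi$. ∎

For a constant $M$, define
$$\Psi(y,y',t)=|L(y')-L(y)-\gamma t|+M\bigl(\mathrm{sp}(y')-\mathrm{sp}(y)\bigr).$$
When $\Psi$ is small, any deviation of the level from its drift is offset by a fall in the spread.

**Lemma 3.** *For a large enough constant $M$, the saturated intersection satisfies*
$$\Pr\nolimits_x\Big(\max_{n\le m}\Psi\bigl(y(0),y(n),t_n-t_0\bigr)>u\Big)\le Cm\,e^{-cu^2/m}$$
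*for all states $x$, integers $m\ge1$ and $0<u\le m$.*

*Proof.* The regeneration cycles after $T$ are i.i.d., and the sum of $\tau(x_i)-\bar\tau$ over a cycle has mean zero. By (8) and (12), the following hold outside an event of probability $Cme^{-cu^2/m}$:

- $\mathcal E_m\le u$ and $T\le C\,\mathrm{sp}(x)+u$;
- each of the first $m$ cycles has length at most $u$;
- for every $j\le m$, the sum of $\tau(x_i)-\bar\tau$ over the first $j$ cycles has absolute value at most $u$.

For $n\le m$, we then have
$$|t_n-t_0-n\bar\tau|\le C\bigl(\min\{\mathrm{sp}(x),n\}+u\bigr),\qquad |L(y(n))-L(y(0))-\Lambda(t_n-t_0)+n|\le Cu .$$
Hence the first term of $\Psi$ is at most $C(\min\{\mathrm{sp}(x),n\}+u)$. By (10),
$$\mathrm{sp}(y(n))-\mathrm{sp}(x)\le-\min\{\mathrm{sp}(x),\eta\tau_{\min}n\}+C(1+u).$$
A large $M$ therefore gives $\Psi\le C(1+u)$. Rescaling $u$ proves the claim, which is trivial for bounded $u$. ∎

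#### 3.2.2 Transfer to the actual intersection

Suppose $\gamma\ne0$, and put $\delta=\min\{1,|\gamma|\}$. Let $T_0$ be the time at which the last initially present vehicle leaves, with $T_0=0$ if there is none. For integers $t,m\ge1$ and a constant $\Gamma$, call the window $[t,t+m]$ *bad* if all of the following hold:

1. $t\ge T_0$;
2. $\Gamma m\le L(s)\le m^2$ for $s=t$ or for $s=t+m$;
3. $\Psi(Y(t),Y(t+m),m)>\delta m/2$.

**Lemma 4.** *Let $\Gamma$ be a sufficiently large constant. Conditionally on the times and classes of the arrivals in $(0,t]$, the window $[t,t+m]$ is bad with probability at most*
$$p(m):=Cm^Ce^{-c\delta^2m}.$$

*Proof.* All probabilities below are conditional as stated. We may assume that $\delta m$ exceeds a large constant, since otherwise we can arrange $p(m)\ge1$.

**Step 1: only old vehicles are served.** Discard the event that more than $(\Lambda+1)m$ vehicles arrive in the window, which has probability at most $e^{-cm}$. The level then varies by at most $Cm$. So throughout a bad window,
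$$(\Gamma-C)m\le L\le Cm^2 .$$
For large $\Gamma$, this implies $\max_kY_k-h>w_{\max}(\Lambda+1)m$. The system therefore stays busy, and every class selected in the window still contains a vehicle that arrived by time $t$.

**Step 2: a regular starting state.** In case (a), split each weight law by flagging vehicles independently, with positive probability, so that a flagged vehicle's weight has a bounded density. In case (b), flag all vehicles.

Let $t'$ be the end of the first service that starts at or after $t$ and during which every class receives a flagged arrival. Each service has this property with conditional probability at least $c$. Let $t''$ be the last decision epoch in the window.

Fix a small constant $\epsilon\in(0,1)$ and discard the following events, of total probability at most $Ce^{-c\delta m}$:

- the system stays busy in the window and $t'>t+\epsilon\delta m$;
- more than $(\Lambda+1)\epsilon\delta m$ vehicles arrive in $(t,t+\epsilon\delta m]$ or in $(t+m-\tau_{\max},t+m]$.

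Moving the endpoints of a bad window to $t'$ and $t''$ now changes $\Psi$ by at most $C(1+\epsilon\delta m)\le\delta m/4$. Thus
$$\Psi\bigl(Y(t'),Y(t''),t''-t'\bigr)>\delta m/4.\tag{14}$$

**Step 3: fixing the crossing times.** Let $\omega$ consist of $K$ sequences of crossing times. Run the saturated intersection from $x$ with random arrivals, reading the crossing times of served class-$k$ vehicles from the $k$th sequence. Let $Q(x,\omega)$ be the probability that $\Psi$ exceeds $\delta m/4$ within $m+\lceil m/\tau_{\min}\rceil$ steps.

Let $j=(j_1,\dots,j_K)$, where $j_k$ is at most the number of class-$k$ arrivals in $(0,t]$. Define $\omega^j$ as follows. Its $k$th sequence lists the crossing times of the last $j_k$ such arrivals in order, followed by auxiliary independent copies of $R$. For each *fixed* $j$, this is an i.i.d. array. Lemma 3 therefore gives, for fixed $x$ and $j$,
$$\mathrm E\,Q(x,\omega^j)\le Cm\,e^{-c\delta^2m}.\tag{15}$$

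Let $J_k$ count the class-$k$ arrivals of $(0,t]$ still present at $t'$, and let $x'$ be the difference state at $t'$. By Step 1, on a bad window that has not been discarded, the actual intersection on $[t',t'']$ coincides with the saturated one started from $x'$ and driven by $\omega^J$ and the actual arrivals. Since $t'$ is a stopping time, the arrivals after it are independent of $(x',\omega^J)$. By (14), the remaining probability of a bad window is at most
$$\mathrm E\Big[Q(x',\omega^J);\ t\ge T_0,\ \max_kJ_k\le Cm^2,\ \mathrm{sp}(x')\le Cm^2\Big].\tag{16}$$

**Step 4: removing the dependence.** In case (b), the pair $(x',J)$ in (16) takes at most $Cm^C$ values. Summing (15) over them proves the lemma.

In case (a), consider the first flagged arrival of each class in the service ending at $t'$. Condition on the auxiliary variables and on everything up to $t'$ except the crossing times of these $K$ vehicles. Those times have affected no decision before $t'$. The conditioning thus fixes $J$, all $\omega^j$ and the last class served, while the $K$ weights remain independent with bounded densities.

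Consequently $(Y_k(t')-Y_K(t'))_{k<K}$ has a conditional density bounded by $C$. So (16) is at most
$$C\sum_{j:\,\max_k j_k\le Cm^2}\ \int_{\mathrm{sp}(x)\le Cm^2}\mathrm E\,Q(x,\omega^j)\,dx,$$
where $dx$ is counting measure on $\mathcal K$ times Lebesgue measure on $\mathbb R^{K-1}$. The sum and integral have total mass at most $Cm^C$, and (15) completes the proof. ∎

#### 3.2.3 Proof of part (i)

We first show that $\mathrm ET_0<\infty$. Suppose an initial class-$k$ vehicle is still present at a large time $t$. Then the system has been busy throughout, and no later class-$k$ vehicle has left.

Apply Lemma 1 from the first decision epoch $t_0\le\tau_{\max}$ to the last one $t_n\le t$. The error $\mathcal E_n$ is bounded in terms of the centered arrival processes on $[0,t]$ and the centered partial sums of the first $O(t)$ weights and crossing times of each class. Each of these sequences is i.i.d. after a fixed finite prefix. For any $\epsilon>0$, outside an event of probability exponentially small in $t$, (9) therefore gives
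$$(a_k-\epsilon)t\le Y_k(t_n)\le(a_K-\eta+\epsilon)t .$$
This is impossible for $\epsilon<\eta/2$. Hence $T_0$ has an exponential tail, with constants depending on the initial condition.

To show **stability**, let $\gamma<0$ and $\Phi(t)=L(t)+M\,\mathrm{sp}(Y(t))$, so that $L\le\Phi\le CL$. If a window satisfies conditions 1 and 2 but is not bad, $\Phi$ falls by at least $\delta m/2$ across it.

Let $t$ be an integer and suppose $L(t)\ge r$, where $r$ exceeds a large constant. Go backward in time by setting
$$s_0=t,\qquad m_i=\lfloor L(s_i)/(2\Gamma)\rfloor,\qquad s_{i+1}=s_i-m_i.$$
Stop at the first $i$ for which $s_{i+1}<T_0+1$ or $[s_{i+1},s_i]$ is bad. By induction, up to and including this index, we have $\Phi(s_i)\ge r+\delta(t-s_i)/2$. Hence
$$m_i\ge c\bigl(r+\delta(t-s_i)\bigr),\qquad\Gamma m_i\le L(s_i)\le m_i^2.\tag{17}$$
In particular, the procedure stops. If it stops at a bad window of length $m$, then $m\ge cr$, and (17) leaves at most $Cm/\delta$ possible positions for that window.

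Suppose instead that $s_{i+1}<T_0+1$. For large $\Gamma$, the variable $Z=\sup_{s\ge0}(L(s)-\Gamma s)$ has finite mean, by comparison with the Poisson arrival count. We have
$$2\Gamma m_i\le L(s_i)\le Z+\Gamma(T_0+1+m_i),$$
so $m_i\le Z':=Z/\Gamma+T_0+1$. Also $s_i\le2Z'$, and (17) gives $\max\{r,\delta t\}\le CZ'$. Combining the two cases,
$$\Pr(L(t)\ge r)\le\sum_{m\ge cr}\frac{Cm}\delta\,p(m)+\Pr\bigl(CZ'\ge\max\{r,\delta t\}\bigr).\tag{18}$$

The sum is at most $Ce^{-c\delta^2r}$ once $r\ge C\delta^{-2}\log(2/\delta)$. The integral of the last term over $r$ tends to zero as $t\to\infty$, because $\mathrm EZ'<\infty$. Therefore
$$\limsup_t\mathrm EL(t)\le C\delta^{-2}\log(2/\delta).$$
Noninteger times add only the arrivals in a unit interval. Since $\delta\ge c(1-\rho)$, (5) follows from (1).

To show **instability**, let $\gamma>0$ and $\Phi_-(t)=L(t)-M\,\mathrm{sp}(Y(t))$. Start from the empty state. Condition on the positive-probability event that exactly $\lceil r/\bar w_k\rceil$ class-$k$ vehicles arrive in $(0,1]$, for each $k$. Lemma 4 remains valid under this conditioning. By the law of large numbers, $Y_k(1)/r\to1$ in probability as $r\to\infty$. So $\Phi_-(1)\ge r/w_{\max}$ with probability tending to one.

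Now go forward, with $s_0=1$, $m_i=\lfloor L(s_i)/\Gamma\rfloor$ and $s_{i+1}=s_i+m_i$. Until a bad window is met,
$$L(s_i)\ge\Phi_-(s_i)\ge r/w_{\max}+\delta(s_i-1)/2,\tag{19}$$
and so $m_i\ge c(r+\delta s_i)$. The probability of ever meeting a bad window is at most $\sum_{m\ge cr}Cm\,p(m)/\delta$, which tends to zero as $r\to\infty$.

For large $r$, then, (19) holds for all $i$ with positive probability. Between $s_i$ and $s_{i+1}$, the level falls by at most $Cm_i\le L(s_i)/2$ when $\Gamma$ is large. Moreover, $s_{i+1}\le CL(s_i)/\delta$. Hence $\liminf_tN(t)/t>0$ on this event. By Fatou's lemma and (1), (3) fails. ∎

#### 3.2.4 Proof of part (ii)

With constant weights, $L=N$. Decisions do not use the crossing times of waiting vehicles, so these may be drawn when service starts. Let $\xi_n$ record the class of the $n$th departure and the counts it leaves behind. Once the initial vehicles have left, this is a countable Markov chain. Outside the finite set $F=\{\max_kY_k\le h\}$, it moves as the saturated intersection does.

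Let $o\in F$ be the empty state with last class 1. It is accessible from every state: let the system empty, and then admit a single class-1 vehicle.

Put $U(\xi)=N+f(x)$, where $x$ is the difference state of $\xi$. Then $|U|\le C(1+N)$. Outside $F$, the increment of $U$ has variance $\nu(x)$ and mean
$$\Lambda\tau(x)-1+Pf(x)-f(x)=\rho-1.\tag{20}$$

To show **necessity**, suppose LQF is stabilizing, and start from $o$. We claim that $o$ is positive recurrent. Otherwise no state is, and for every $r$ the expected number of indices $n\le t/\tau_{\min}$ with $N(\xi_n)\le r$ is $o(t)$. The count does not fall between departures, and the conditional mean time between departures is at most $\tau_{\max}+1/\Lambda$. So the expected time in $[0,t]$ with $N\le r$ is $o(t)$ for every $r$, contradicting (3).

Choose a state $\xi^*\notin F$ with last class 1 and equal weighted queues, so long that $U(\xi^*)\ge\max_FU+1$. It is reached from $o$ in one step with probability at least $c$. Let $S$ be the hitting time of $F$ from $\xi^*$. By positive recurrence, $\mathrm ES<\infty$.

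Up to $S$, the count is bounded by its initial value plus the arrivals during $S$ services, which have mean at most $\Lambda\tau_{\max}\mathrm ES$. Optional stopping in (20) is thus justified by dominated convergence, and gives
$$(1-\rho)\,\mathrm ES=U(\xi^*)-\mathrm EU(\xi_S)\ge1.\tag{21}$$
Hence $\rho<1$. Sufficiency was proved in part (i).

To obtain the **delay formula**, let $\rho<1$ and let $\mu$ be the stationary law of $\xi_n$. By (21), the mean return time to $o$ is at least $c/(1-\rho)$. Every state of $F$ leads to $o$ in a bounded number of steps with probability at least $c$. Thus
$$\mu(F)\le C\mu(o)\le C(1-\rho).\tag{22}$$

By (18), from any initial condition the count almost surely returns to some bounded set infinitely often. So $o$ is hit, and the process regenerates there. Poisson arrivals see time averages, and up- and down-crossings of each count alternate. The time-average law of $N$ is therefore its law under $\mu$. By (18), this law has all moments, and $\overline N=\mu(N)$.

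Let $\psi$ have polynomial growth. Under $\mu$, the mean increment of $\hat\psi(x)$ is zero. Its conditional mean equals $\pi(\psi)-\psi(x)$ outside $F$ and is bounded on $F$. By (22),
$$\mu(\psi)=\pi(\psi)+O(1-\rho).$$
Taking $\psi=f$ and $\psi=\nu$ gives $\mu(f)=O(1)$ and $\mu(\nu)=\sigma^2+O(1-\rho)$.

The mean increment of $U^2$ under $\mu$ is also zero. Its conditional mean is bounded on $F$, and outside $F$ it equals $-2(1-\rho)U+(1-\rho)^2+\nu(x)$. Using (22) again,
$$2(1-\rho)\bigl(\overline N+\mu(f)\bigr)=\sigma^2+O(1-\rho),$$
which proves (6).

Lemma 2 gives $\sigma^2\le C$. For the lower bound, choose positive integers $n_k$ such that $w_kn_k$ does not depend on $k$. In any step, the events "no arrivals" and "exactly $n_k$ arrivals of each class $k$" each have probability at least $c$. They lead to the same difference state, while their values of $I$ differ by at least $K$. Hence $\nu\ge c$. ∎

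#### 3.2.5 Proof of part (iii)

Take a stretch of the crossing sequence with $n_k$ class-$k$ vehicles, of which $m_k$ follow a vehicle of the other class. Its total headway is
$$n_1\theta_{11}+n_2\theta_{22}+m_2\zeta+(m_1-m_2)(\theta_{21}-\theta_{11}),\tag{23}$$
where $0\le m_2\le n_2$ and $|m_1-m_2|\le1$.

If (2) fails, then $\rho_0:=\sum_k\lambda_k(\theta_{kk}+\bar R)>1$. By (23), every policy has $\mathrm E\|X(t)\|_1\ge(\rho_0-1)t-C$ from the empty state, and so is not stabilizing.

For the **upper bound**, feed the same arrivals to an M/G/1 queue with requirements $\theta_{11}+R$ for class 1 and $\theta_{22}+\zeta+R$ for class 2. Let $W(t)$ be its workload. Let $W(0)$ be the residual time of the current service plus these requirements for the waiting vehicles. Apply (23) to the vehicles of the intersection's current busy period, in their actual and then their planned order. This gives
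$$\|X(t)\|_1\le W(t)+|\theta_{21}-\theta_{11}|.$$
The Pollaczek–Khinchine formula for the mean workload yields $\overline W$.

For the **comparison with [1]**, put $b=\theta_{12}+\theta_{21}+\bar R+R_{\max}$ and
$$\alpha_1=1-(\theta_{11}+\bar R)\lambda_1-(\theta_{21}-\theta_{11})\lambda_2,\qquad\alpha_2=1-(\theta_{12}-\theta_{22})\lambda_1-(\theta_{22}+\bar R)\lambda_2.$$
The entry $b_{22}(\lambda)$ in [1] is printed as $b\lambda_1$. We read it as $b\lambda_2$, as symmetry between the classes requires. The conditions of [1] then imply $\alpha_1,\alpha_2>0$ and $\alpha_1\alpha_2>b^2\lambda_1\lambda_2$, and these inequalities are invariant under relabeling. Direct substitution shows that
$$\alpha_1=1-\rho^*+(\theta_{12}+\bar R)\lambda_2,\qquad\alpha_2=1-\rho^*+(\theta_{21}+\bar R)\lambda_1-\zeta(\lambda_1-\lambda_2).$$
If $\rho^*\ge1$, then $\alpha_1<b\lambda_2$ and $\alpha_2<b\lambda_1$, a contradiction. ∎

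#### 3.2.6 Proof of part (iv)

Both assumptions hold. Let $D=\max_ky_k-y_z$, and let $q=\pi(D>h)$ be the switchover probability. Then $\rho=\Lambda(\theta+\bar R+\Delta q)$.

Consider the $\pi$-integrable function $y_z-K^{-1}\sum_ky_k$. A switchover raises it by $D$, a service lowers it by $1-1/K$, and arrivals leave its mean unchanged. Stationarity gives
$$\mathrm E_\pi[D;\,D>h]=1-1/K.\tag{24}$$
Since $D$ is an integer,
$$(h+1)q\le1-1/K-\pi(D\ge h+2).$$
We have $\pi\ge\varphi/\mathrm E_\varphi T$, and one step from $\varphi$ yields $D\ge h+2$ with probability at least $c$. So $\pi(D\ge h+2)\ge c$, uniformly for $\Lambda$ in compact subsets of $(0,\infty)$. Hence $\rho<1$ for all $\Lambda\le\Lambda_h$ and in a neighborhood of $\Lambda_h$, and part (ii) applies.

Under FIFO, successive classes are independent and uniform. The mean service time is then $1/\Lambda_0$, so the expected backlog grows linearly when $\Lambda>\Lambda_0$. ∎

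## 4 Evaluation and Validation

The criterion can be checked without finding $\pi$. Integrating against $\pi$ shows that every $\psi$ of polynomial growth satisfies
$$\inf_x(\tau+P\psi-\psi)(x)\le\bar\tau\le\sup_x(\tau+P\psi-\psi)(x).$$
Both bounds are equalities for $\psi=\hat\tau$. In the example of Section 3.1, two stationarity identities already suffice.

There $\rho=\Lambda(1+q/2)$. Let $V$ be the lead of the served class at the start of a service. Then $V\ge0$, and $V\ge1$ at a switchover. Let $A$ be the number of arrivals to the other class minus the number to the served class during that service.

Given the state, $A$ is a difference of two independent Poisson variables of mean $\Lambda\tau/2$, where $\tau=1.5$ at a switchover and $\tau=1$ otherwise. Its law is symmetric and log-concave. The table gives $\Pr(A\ge v)$ to four decimals. Note that $\mathrm E(A-v)^+=\sum_{j>v}\Pr(A\ge j)$.

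| $\Lambda$ | $\tau$ | $v=1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| 0.84 | 1 | .2444 | .0466 | .0062 | .0006 | .0001 |
| 0.84 | 1.5 | .2960 | .0795 | .0153 | .0023 | .0003 |
| 0.85 | 1 | .2459 | .0474 | .0064 | .0007 | .0001 |
| 0.85 | 1.5 | .2975 | .0806 | .0157 | .0024 | .0003 |

After the service, the other class leads by $1+A-V$. So $q=\Pr(A\ge V)$ in stationarity. Identity (24) and the balance equation at ties read
$$q+\mathrm E(A-V)^+=\tfrac12,\qquad\Pr(A=V-1)=\Pr(V=0).\tag{25}$$

**Instability at $\Lambda=0.85$.** By log-concavity, $\mathrm E[A-v\mid A\ge v]$ is nonincreasing in $v$. The table shows that it is below $0.4$ at $(\tau,v)=(1,0)$ and at $(1.5,1)$. By (25), $q\ge1/2.8$, and so $\rho>1.001$.

**Stability at $\Lambda=0.84$.** For $\tau=1$ with $v\ge0$, and for $\tau=1.5$ with $v\ge1$, we have
$$\mathrm E(A-v)^++0.06\bigl(\Pr(A=v-1)-\mathbb I\{v=0\}\bigr)\ge0.32\Pr(A\ge v).$$
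For $v\le3$, this is read from the table. For $v=4$, the term $0.06\Pr(A=v-1)$ alone suffices. It then suffices for all larger $v$, since $\Pr(A=v-1)/\Pr(A\ge v)$ is nondecreasing by log-concavity. Averaging over $\pi$ and using (25) gives $q\le1/2.64$, and so $\rho<0.9992$.

These figures concern the queueing model; we have not simulated vehicle kinematics.

## 5 Concluding remarks

Under Assumptions 1 and 2, the stability threshold of LQF is determined by the switchover frequencies of the saturated difference chain. For the rule in Section 2.2, this replaces the sufficient condition of [1] by a sharp one and extends it to several OD classes. It also shows that balancing the queues need not cost capacity relative to FIFO.

Several points remain open. For random weights, we have not decided the case $\rho=1$, and we do not claim that the order in (5) is optimal. Weights outside Assumption 1, such as constants with an irrational ratio, are covered only by part (iii). For three or more classes, we have not treated demands that violate (2).
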